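# A SHORT PROOF THAT 3-LAYER NEURAL NETWORKS APPROXIMATE ALL CONTINUOUS FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich and Sirisaengtaksin showed that a continuous functional on a compact set of functions can be uniformly approximated by a 3-layer neural network that reads finitely many values of these functions. Their proof rests on the finite-dimensional approximation theorem for networks. The shortest later proofs rest on the Stone–Weierstrass theorem.

We give a proof of about one page that needs no earlier approximation theorem:

- One finite covering selects the inputs of the network.
- A nearest-point rule and the variance of a coin toss give a sum of exponentials that is close to the functional.
- Each exponential is replaced by a staircase of neurons.

We then deduce the versions for imprecise sensor locations, for hardware neurons, and for universal control strategies.

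## 1. INTRODUCTION

### 1.1. A controller may have to respond to a whole function

The state of a distributed system includes functions, such as a temperature field. A control strategy for such a system is therefore a functional. A 3-layer network sees only finitely many numbers, and each of its hidden neurons sees only one linear combination of them.

### 1.2. Three layers are known to be enough

In spite of these restrictions, such networks approximate every continuous functional on a compact set of states. This is the main theorem of (Kreinovich & Sirisaengtaksin, 1993), which we cite as KS. Closely related theorems appear in (Sandberg, 1991; Sun & Cheney, 1992; Chen & Chen, 1993, 1995; Stinchcombe, 1999).

### 1.3. Where do the known proofs do their work?

- **Reduction to finite dimension.** KS use the Arzelà–Ascoli theorem, finite nets of locations and of states, and a partition of unity to build a continuous function of finitely many variables. They then apply the theorem of (Hornik et al, 1989) to this function.

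- **Duality.** The method of (Cybenko, 1989) uses the Hahn–Banach and Riesz theorems and a uniqueness theorem for measures. For infinite-dimensional inputs, see (Baghbanbashi & Ghorbanalizadeh, 2026).

- **Exponentials.** Exponentials of linear functionals span an algebra, which is dense by the Stone–Weierstrass theorem. It then remains to approximate the exponential function of one variable. See (Sun & Cheney, 1992; Pinkus, 1999), and, for recent accounts, (Ismailov, 2026a, 2026b).

The third argument is the simplest earlier one that we know, and it is the closest to ours. It hands both restrictions from Section 1.1 over to the Stone–Weierstrass theorem, so the proof of that theorem is part of its cost.

The usual proof of that theorem approximates $|x|$ by polynomials, shows that the closed algebra is a lattice, interpolates at pairs of points, and makes two nested covering arguments (Stone, 1948). The elementary proof of (Brosowski & Deutsch, 1981) builds approximate indicator functions by two successive coverings, and then stacks them along level sets. The short proof of (Ransford, 1984) argues by contradiction on a minimal set supplied by Zorn's lemma.

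There are also direct elementary proofs for networks with three hidden layers (Monico, 2024) and with two (Sung, 2026). The theorem of KS allows only one.

### 1.4. One covering and one variance are enough

We cover the set of *pairs* of states once. This gives a quadratic bound for the change of the functional in terms of finitely many measurements. We then write down a Bernstein polynomial, taking as its coefficient at each grid point the value of the functional at a *nearest* state.

The measurements need not determine the functional, and the nearest state need not depend continuously on the grid point. So there is no auxiliary continuous function to construct or extend. Equicontinuity, lattices, approximate indicators, and duality are not needed either.

### 1.5. How the paper is arranged

Section 2 states the main result. Sections 3 and 4 state its consequences for imprecise hardware and for universal controllers. Together they contain Theorems 1–6 of KS. The proofs are collected in Section 5, and Appendix A gives an abstract form of the main result.

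### 1.6. What the proofs assume

We use elementary facts about compact sets, and the fact that the frequency of heads in $r$ independent tosses, each with probability $q$ of heads, has mean $q$ and variance $q(1-q)/r$.

## 2. NETWORKS CAN APPROXIMATE FUNCTIONALS: MAIN RESULT

### 2.1. How to describe a network

Fix a continuous non-decreasing function $\sigma:\mathbb R\to(0,1)$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. We write $\|\cdot\|$ for the maximum norm, and $|\cdot|$ for the Euclidean norm.

**Definition 1.** A *3-layer network* is a function $F:\mathbb R^N\to\mathbb R^p$ of the form
$$F(\xi)=\sum_{k=1}^K\beta_k\,\sigma(w_k\cdot\xi+b_k),\qquad \beta_k\in\mathbb R^p,\quad w_k\in\mathbb R^N,\quad b_k\in\mathbb R.$$

### 2.2. How to describe states and measurements

**Definition 2.** Let $U_1,\dots,U_m$ be compact metric spaces, and let $C(U_j)$ be the space of continuous real functions on $U_j$ with the maximum norm. Fix a non-empty compact set
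$$S\subset\mathbb R^n\times C(U_1)\times\dots\times C(U_m).$$
Its elements $s=(x_1,\dots,x_n,f_1,\dots,f_m)$ are called *states*. A *control strategy* is a continuous map $J:S\to\mathbb R^p$.

**Definition 3.** A *measurement* is a function $v:S\to\mathbb R$ of the form $v(s)=x_i$, or of the form $v(s)=f_j(u)$ for a fixed *location* $u\in U_j$.

**Comment.** Measurements are continuous, and any two different states differ in some measurement. The main proof uses nothing else about them.

### 2.3. The main result

**THEOREM 1.** *For every control strategy $J$ and every $\varepsilon>0$, there are measurements $v_1,\dots,v_N$ and a 3-layer network $F$ such that*
$$\|J(s)-F(v_1(s),\dots,v_N(s))\|\le\varepsilon\qquad\text{for all } s\in S.$$

**Remark.** This is Theorem 1 (and 1′) of KS. To get their arrangement of the inputs, reorder the measurements, merge repeated ones by adding their weights, and include each unused $x_i$ with weight zero. The case $m=0$ is the classical theorem for functions of $n$ variables, which is thus proved here as well.

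## 3. IMPRECISE SENSORS AND NEURONS DO NOT SPOIL THE APPROXIMATION

We use the hardware model of KS.

**Definition 4.** A *design* consists of the coefficients of a 3-layer network and of numbers $X,\delta>0$ with $\sigma(-X)\le\delta$ and $\sigma(X)\ge1-\delta$. An *implementation* of this design is a function
$$\tilde F(\xi)=\sum_{k=1}^K\tilde\beta_k\,\tilde\sigma_k(\tilde w_k\cdot\xi+\tilde b_k)$$
in which

- each scalar coefficient is within $\delta$ of its designed value;
- each $\tilde\sigma_k:\mathbb R\to\mathbb R$ is within $\delta$ of $\sigma$ on $[-X,X]$, within $\delta$ of $0$ on $(-\infty,-X)$, and within $\delta$ of $1$ on $(X,\infty)$.

**Definition 5.** A *$\delta$-displacement* of the measurement $f_j(u)$ is a measurement $f_j(\tilde u)$ with $\tilde u\in U_j$ at distance at most $\delta$ from $u$. The only $\delta$-displacement of $x_i$ is $x_i$ itself.

**THEOREM 2.** *For every control strategy $J$ and every $\varepsilon>0$, there are measurements $v_1,\dots,v_N$ and a design, with parameters $X,\delta$, such that*
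$$\|J(s)-\tilde F(\tilde v_1(s),\dots,\tilde v_N(s))\|\le\varepsilon$$
*for all $s\in S$, all implementations $\tilde F$, and all $\delta$-displacements $\tilde v_i$ of the $v_i$.*

**Remark.** This is Theorem 5 of KS, with location error $\delta$. Taking $\tilde F=F$ gives their Theorem 2, and taking $\tilde v_i=v_i$ gives their Theorem 4.

## 4. THE SAME HOLDS FOR UNIVERSAL CONTROL STRATEGIES

**Definition 6.** Let $\Gamma\subset\mathbb R^p$ be a compact set of control values, and let $T$ be a compact metric space of trajectories. Fix compact sets
$$D\subset C(S\times\Gamma)^n\times\prod_{j=1}^m C(U_j\times S\times\Gamma),\qquad O\subset C(T)$$
of *dynamics* and of *objectives*. All these sets are assumed non-empty. A *universal control strategy* is a continuous map $D\times O\times S\to\mathbb R^p$.

**THEOREM 3.** *For every $\varepsilon>0$, every universal control strategy is uniformly within $\varepsilon$ of a 3-layer network whose inputs are $x_1,\dots,x_n$ and finitely many point values of the dynamics, of the objective, and of $f_1,\dots,f_m$. Moreover, there is a design all of whose implementations have this property.*

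**Remark.** These are Theorems 3 and 6 of KS.

## 5. PROOFS

### 5.1. Which ideas are borrowed

The coin-tossing polynomials are due to (Bernstein, 1912). Quadratic bounds like (1) below are the standard device of (Korovkin, 1953); for their connection with the Stone–Weierstrass theorem, see (Altomare, 2010). The nearest-point estimate is familiar from minimum distance estimation (Wolfowitz, 1957).

The use of exponentials comes from the works cited in Section 1.3, and networks are constructed from polynomials in (Chui & Li, 1993; Ritter, 1999). A staircase of neurons with equal steps occurs in (Hornik et al, 1989).

What we contribute is the combination in steps 1° and 2°, which leads from the infinite-dimensional set $S$ directly to a formula for the approximation.

### 5.2. Proof of Theorem 1

Put $\alpha=\varepsilon/3$. To each measurement $v$ we associate the *signal* $e^{v-B}$, where $B=\max_S v$. Signals are continuous functions from $S$ to $(0,1]$, and they separate states.

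**1°. We choose the inputs.** For a finite list $y=(y_1,\dots,y_N)$ of signals, with repetitions allowed, consider the open set of all pairs $(s,t)\in S\times S$ such that
$$\|J(s)-J(t)\|<\alpha+|y(s)-y(t)|^2.\tag{1}$$

These sets cover $S\times S$. Indeed, if $s=t$, any list will do. If $s\ne t$, take a signal that separates $s$ from $t$, and repeat it sufficiently many times.

Choose a finite subcover and concatenate its lists. Lengthening a list cannot decrease the right-hand side of (1). So we get one list $y$ for which (1) holds for all $s,t\in S$. Write $y_i=e^{v_i-B_i}$.

**2°. We approximate $J$ by a sum of exponentials.** Fix a positive integer $r\ge N/\alpha$. For each point $z$ of the grid $\{0,\frac1r,\dots,1\}^N$, choose a state $t_z$ that minimizes $|z-y(t)|$ over the compact set $S$. For every $s\in S$,
$$|y(s)-y(t_z)|\le|y(s)-z|+|z-y(t_z)|\le2|y(s)-z|.\tag{2}$$

Given $s$, take $N$ coins with probabilities of heads $y_1(s),\dots,y_N(s)$. Toss each coin $r$ times, all tosses being independent, and let $Z$ be the vector of the $N$ frequencies of heads. Then $Z$ lies in the grid, and $Z_i$ has mean $y_i(s)$ and variance at most $1/(4r)$. Put $P(s)=\mathbb E\,J(t_Z)$. By (1) and (2),
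$$\|J(s)-P(s)\|\le\mathbb E\,\|J(s)-J(t_Z)\|\le\alpha+4\,\mathbb E\,|y(s)-Z|^2\le\alpha+\frac Nr\le2\alpha.\tag{3}$$

Explicitly,
$$P(s)=\sum_{k\in\{0,\dots,r\}^N}J(t_{k/r})\prod_{i=1}^N\binom r{k_i}\,y_i(s)^{k_i}\,(1-y_i(s))^{r-k_i}.$$
The states $t_z$ do not depend on $s$, so $P$ is a polynomial in the signals. Expanding it into monomials $y_1^{a_1}\cdots y_N^{a_N}$, we get a finite sum
$$P(s)=\sum_a c_a\,e^{\ell_a(s)},\qquad c_a\in\mathbb R^p,\qquad \ell_a(s)=\sum_{i=1}^N a_i\,(v_i(s)-B_i)\le0.\tag{4}$$

**3°. We replace the exponential by neurons.** Fix a positive integer $L$ with $\frac2L\sum_a\|c_a\|\le\alpha$. For $\lambda>0$, consider the positive non-decreasing function
$$g(\tau)=\frac1L\sum_{k=1}^L\sigma\Big(\lambda\big(\tau-\ln\tfrac kL\big)\Big).$$
For $j=1,\dots,L$, the value $g(\ln\frac jL)$ tends to $(j-1+\sigma(0))/L$ as $\lambda\to\infty$. Since $0<\sigma(0)<1$, we can fix $\lambda$ so that
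$$\frac{j-1}L<g\Big(\ln\frac jL\Big)<\frac jL\qquad(j=1,\dots,L).$$

Given $\tau\le0$, take $j$ with $\frac{j-1}L<e^\tau\le\frac jL$. Monotonicity gives $\frac{j-2}L<g(\tau)<\frac jL$; for $j=1$, the lower bound holds because $g>0$. Hence $|g(\tau)-e^\tau|\le2/L$ for all $\tau\le0$.

By (4) and the choice of $L$, the function $\sum_a c_a\,g(\ell_a(s))$ is within $\alpha$ of $P(s)$. By (3), it is within $3\alpha=\varepsilon$ of $J(s)$. Each $\ell_a$ is affine in $v_1,\dots,v_N$, so this function is a 3-layer network with these inputs. Q.E.D.

### 5.3. Proof of Theorem 2

Take measurements and a network from Theorem 1, for accuracy $\varepsilon/3$.

**1°. We perturb the coefficients and the locations.** The value $f(u)$ is jointly continuous in $f$ and $u$, because
$$|\tilde f(\tilde u)-f(u)|\le\|\tilde f-f\|+|f(\tilde u)-f(u)|.$$
So the output of the network is jointly continuous in the state, the locations, and the coefficients.

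Let the state range over $S$, each location over its space $U_j$, and each coefficient over the closed interval of radius 1 around its designed value. This domain is a compact metric space, so the continuity is uniform. Hence, for all sufficiently small $\delta\in(0,1]$, moving every location and every coefficient by at most $\delta$ changes the output by at most $\varepsilon/3$, for all $s\in S$.

**2°. We perturb the neurons.** Take such a $\delta$ that also satisfies $2\delta\sum_k(\|\beta_k\|+1)\le\varepsilon/3$. Then take $X>0$ so large that $\sigma(-X)\le\delta$ and $\sigma(X)\ge1-\delta$.

In any implementation, $|\tilde\sigma_k-\sigma|\le2\delta$ on the whole line, because outside $[-X,X]$ both functions are within $\delta$ of the same constant, $0$ or $1$. Since $\|\tilde\beta_k\|\le\|\beta_k\|+1$, replacing $\sigma$ by the functions $\tilde\sigma_k$ changes the output by at most a further $\varepsilon/3$. The total error is at most $\varepsilon$. Q.E.D.

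### 5.4. Proof of Theorem 3

The spaces $S\times\Gamma$, $U_j\times S\times\Gamma$, $T$, and $U_j$ are compact metric spaces. After its factors are reordered, $D\times O\times S$ is therefore a compact set of states in the sense of Definition 2. Apply Theorems 1 and 2 to it.

KS index all the samples by common tuples in $U_1\times\dots\times U_m\times S\times\Gamma\times T$. To get that form, complete each location given by Theorem 1 to such a tuple, and give the additional inputs weight zero. The argument of Section 5.3 applies to this enlarged network as well. Q.E.D.

## 6. CONCLUSIONS

The approximation theorem for functionals follows from one finite covering, a nearest-point version of Bernstein's estimate, and a staircase in one variable. The finite-dimensional theorem is a special case of the same argument. Tolerance to errors in sensors and neurons then follows from uniform continuity.

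The construction uses at most $(r+1)^NL$ hidden neurons. We make no claim that this number is economical.

## APPENDIX A: THE MAIN RESULT WITHOUT CONTROL TERMINOLOGY

Section 5.2 uses neither the metric on $S$, nor the dimension of the space of values, nor the continuity of $\sigma$. With $E$ in place of $\mathbb R^p$, it therefore proves the following statement.

**THEOREM 1′.** *Let $S$ be a compact topological space, let $V$ be a family of continuous real functions that separates the points of $S$, and let $E$ be a real normed space. Let $\sigma:\mathbb R\to(0,1)$ be non-decreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Then every continuous map $J:S\to E$ is a uniform limit of finite sums*
$$\sum_k\beta_k\,\sigma\Big(\sum_i w_{ki}\,v_i(s)+b_k\Big),\qquad v_i\in V,\quad\beta_k\in E,\quad w_{ki},b_k\in\mathbb R.$$
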